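# ON THE BOUNDEDNESS OF RELATIVE VALUES FOR ALL LABELLED COSTS IN FINITE MARKOVIAN DECISION PROCESSES WITH INCOMPLETE STATE INFORMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a finite Markovian decision process with incomplete state information, an average optimal stationary I-policy is usually obtained by bounding the relative discounted values as the discount factor tends to 1 (Ross [12]). Kurano [10] proved boundedness and equicontinuity when all transition and observation probabilities are positive and satisfy an inequality. Platzman [11] used reachability and subrectangularity instead, and Demirci, Kara and Yüksel [5] used contraction of the filter. The most general conditions of Hsu, Chuang and Arapostathis [9] and Hsu [8] involve discount optimal policies, and so depend on the cost. These are sufficient conditions. For uncontrolled chains, the related question of unique ergodicity of the filter was settled by Chigansky and van Handel [4].

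In this paper we determine exactly which finite systems have bounded relative values for every *labelled cost*. This means that each action may have countably many labelled copies, and that the bounded cost may depend on the previous label and the last signal. No positivity, ergodicity or nondegeneracy is assumed.

Theorem 1 gives the necessary and sufficient condition, called (J). It yields an optimal stationary I-policy for every cost with finitely many labels, in particular for every ordinary cost. Theorem 2 characterizes the systems whose optimality equation has a continuous solution for every cost with finitely many labels. That criterion is decidable for rational data. It leads to a description of the measuring systems for which Bather's existence theorem for communicating systems [1] remains true. Theorems 3 and 4 show that (J) cannot be tested on finite-state policies alone, even for ordinary costs, and that it is undecidable.

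The necessity proofs use labels: countably many in Theorem 1, finitely many in Theorem 2. Neither condition is necessary for ordinary costs alone, as an unobserved cycle of two states shows.

We use the mixture argument of [10] throughout. The shadows defined below are controlled analogues of the failure of detectability in van Handel [13] and of the dark subspaces in [3]. Lemma 2 adapts the submultiplicativity argument of [3]; for observable systems compare [7]. Section 5 uses the linear hull of Bell and Smertnig [2].

## 2. Definitions and notations

The sets $S=\{1,\dots,N\}$ of states, $A$ of actions and $M$ of signals are finite. A *system* is a family of nonnegative matrices $Q(a,m)$ such that $\sum_mQ(a,m)$ is stochastic for each $a$. The entry $Q(a,m)_{ss'}$ is the probability that action $a$ in state $s$ produces state $s'$ and signal $m$. The model of [10] is the case $Q(a,m)_{ss'}=q^s(s'/s,a)q^m(m/s')$.

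A *belief* is a probability row vector on $S$. We write $\delta_s$ for a unit vector and $|x|$ for the $\ell^1$ norm, and put $p(m/x,a)=|xQ(a,m)|$ and $T_{am}x=xQ(a,m)/p(m/x,a)$. For a word $u$ of letters $(a,m)$, let $Q(u)$ be the product of the corresponding matrices. For $U\subset S$ let
$$U\cdot u=\{s' : Q(u)_{ss'}>0\text{ for some }s\in U\}.$$
The states of the sets $s\cdot u$ are *accessible* from $s$. The system is *communicating* if every state is accessible from every state.

At time $t$, the state is $S_t$, the word of signals received is $W_t$, and the conditional law of $S_t$ given $W_t$ is $x_t$. Stopping times refer to the signals.

A *labelled cost* consists of a finite or countable set $R$, a map $a(\cdot)$ of $R$ onto $A$, and a bounded function $c(i,s,r)$ of $i\in R\times M$, $s\in S$ and $r\in R$. The controller chooses a label $r_t$ as a function of $W_t$. The action $a(r_t)$ is applied and $c_t=c(i_t,S_t,r_t)$ is paid, where $i_t=(r_{t-1},m_t)$ and $i_0$ is given. The cost is *ordinary* if $R=A$ and $c$ does not depend on $i$.

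Let $g_\beta(x,i)$ be the infimum of $E\sum_t\beta^tc_t$ from the belief $x$ and $i_0=i$. It is concave in $x$. The *relative values* are $f_\beta=g_\beta-\inf g_\beta$, $0<\beta<1$. For finite $R$ the optimality equation is
$$f(x,i)+\gamma=\min_r\Big\{\sum_sx(s)c(i,s,r)+\sum_mp(m/x,a(r))\,f\big(T_{a(r)m}x,(r,m)\big)\Big\}.\tag{1}$$
If (1) has a bounded Borel solution, then $\gamma$ is the optimal average cost from every initial condition, and a Borel minimizer is an optimal stationary I-policy ([10], Theorem 1; [12]).

The remaining definitions do not involve the cost. A *policy* is a map $\sigma$ from signal words to $A$. Policies form a compact space in the product topology. Put $\sigma_w(v)=\sigma(wv)$, and let $Q_\sigma(w)$ be the matrix product obtained by playing $\sigma$ along $w$. The law of the process is $P^x_\sigma$, or $P^s_\sigma$ if $x=\delta_s$.

A *pair* $(y,\sigma)$ consists of a belief and a policy. A word $w$ is *possible* for it if $yQ_\sigma(w)\ne0$. Its *descendant* along such a word is $(y_w,\sigma_w)$, where $y_w$ is $yQ_\sigma(w)$ normalized. A set $U$ attached to the pair descends to the set $U_w$ reached from $U$ by $Q_\sigma(w)$.

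A family is *invariant* if it contains the descendants of its members. The closure of an invariant family is invariant, since a word possible at a point is possible near it.

A *regime* is a minimal nonempty compact invariant set of pairs. By Zorn's lemma, every nonempty compact invariant set of pairs contains a regime. The descendants of any pair of a regime are dense in it.

A belief $z$ is a *shadow* of $(y,\sigma)$ if, for every $w$, the vectors $zQ_\sigma(w)$ and $yQ_\sigma(w)$ have equal mass and disjoint supports. Thus a shadow is an error of belief which is never detected and never disappears. This relation is closed and passes to descendants.

A triple $(y,\sigma,U)$ *carries a shadow* if some shadow of $(y,\sigma)$ is supported in $U$. It is *clear* if no triple in the closure of its descendants carries a shadow. Clearness is preserved when $U$ is made smaller.

A regime *can be joined from* $s_0$ if there are a pair $(y,\sigma)$ in it and a word $u$ such that $s_0\cdot u$ meets $\operatorname{supp}y$ and $(y,\sigma,S\cdot u)$ is clear. Here $u$ is a preparation, and $S\cdot u$ is the set of states which cannot be excluded after it.

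**CONDITION (J).** *Every regime can be joined from every state.*

**LEMMA 1.** *Let $\Gamma$ be a regime. No triple in the closure of $\{(y,\sigma,\operatorname{supp}y):(y,\sigma)\in\Gamma\}$ carries a shadow. In particular, these triples are clear.*

PROOF. Call shadows $z_1,\dots,z_j$ *separate* if the vectors $z_lQ_\sigma(w)$ have pairwise disjoint supports for every $w$. Let $j\le N$ be the largest number of separate shadows of a pair of $\Gamma$. The pairs having $j$ of them form a compact invariant set, which must be $\Gamma$.

Suppose that $(y^n,\sigma^n)\to(y,\sigma)$ in $\Gamma$, that $\operatorname{supp}y^n=F$, and that $(y,\sigma)$ has a shadow $z$ supported in $F$. Take separate shadows $z^n_1,\dots,z^n_j$ of $(y^n,\sigma^n)$. We may assume $z_l^n\to z_l$. For fixed $w$ and large $n$,
$$Q_{\sigma^n}(w)=Q_\sigma(w),\qquad \operatorname{supp}z_l\subset\operatorname{supp}z^n_l,\qquad \operatorname{supp}z\subset\operatorname{supp}y^n.$$
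Hence $z,z_1,\dots,z_j$ are separate shadows of $(y,\sigma)$, a contradiction. Q.E.D.

## 3. The existence of an optimal stationary I-policy

**THEOREM 1.** *A finite system satisfies (J) if and only if, for every labelled cost, the family $\{f_\beta,\ 0<\beta<1\}$ is uniformly bounded.*

We prove sufficiency here and necessity in Section 4.

Let $(y,\sigma,U)$ be a triple, $z$ a belief supported in $U$, and $\eta>0$. Let $\nu$ be the first time $t$ at which $W_t$ is possible for $(y,\sigma)$ and $y_{W_t}(S_t)\ge\eta$. For $w$ of length $t$ put
$$\pi(w)=|yQ_\sigma(w)|,\qquad \zeta(w)=P^z_\sigma(W_t=w,\ \nu>t).$$
For $\kappa\ge1$ let $\tau_\kappa$ be the first $t$ with $\zeta(W_t)\ge\kappa\pi(W_t)$. This is a stopping time.

**LEMMA 2.** *Let $\mathcal D$ be a compact invariant set of triples, none of which carries a shadow. There are $\eta>0$, $C<\infty$ and $\rho<1$ such that, for all $(y,\sigma,U)\in\mathcal D$ and all $z$, $\kappa$, $t$ as above,*

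(a) $P^y_\sigma(\tau_\kappa<\infty)\le1/\kappa$ *and* $P^z_\sigma(\nu\wedge\tau_\kappa>t)\le C\sqrt\kappa\,\rho^t$;

(b) $E^s_\sigma\nu\le C/\sqrt{y(s)}$ *whenever $s\in U$ and $y(s)>0$.*

PROOF. Put $B_t=\sum_{|w|=t}\sqrt{\zeta(w)\pi(w)}$. We have $\sum_m\zeta(wm)\le\zeta(w)$ and $\sum_m\pi(wm)=\pi(w)$. So $B_t$ is nonincreasing by the Schwarz inequality. Moreover,
$$2(1-B_t)=\sum_{|w|=t}\big(\sqrt{\zeta(w)}-\sqrt{\pi(w)}\big)^2+P^z_\sigma(\nu\le t).\tag{2}$$

We claim that for some $n$, with $\eta=1/n$, we always have $B_n\le1-1/n$. Otherwise, choose a counterexample $(y^n,\sigma^n,U^n,z^n)$ for each $n$, and let $(y,\sigma,U,z)$ be a limit point. For fixed $t$, both terms on the right of (2) tend to 0. Thus $|zQ_\sigma(w)|=|yQ_\sigma(w)|$ for all $w$.

If both vectors were positive at some $s$, then along the subsequence we would eventually have $y^n_w(s)\ge1/n$. The probability of $\nu\le|w|$ would then be at least $(z^nQ_\sigma(w))_s$, which does not tend to 0. So $z$ is a shadow, and this contradiction proves the claim.

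If $\pi(w)>0$, then given $W_t=w$ and $\nu>t$ the law of $S_t$ is supported in $U_w$. Applying the claim to the descendant triple gives $B_{t+n}\le(1-1/n)B_t$. Hence $B_t$ decays geometrically, uniformly on $\mathcal D$.

Under $P^y_\sigma$, the ratio $\zeta(W_t)/\pi(W_t)$ is a nonnegative supermartingale with initial value at most 1. This gives the first part of (a). The second follows from $\zeta\le\sqrt{\kappa\zeta\pi}$ when $\zeta<\kappa\pi$.

If $z=\delta_s$, then $y(s)\zeta\le\pi$. So $P^s_\sigma(\nu>t)\le B_t/\sqrt{y(s)}$, and summation gives (b). Q.E.D.

PROOF OF SUFFICIENCY IN THEOREM 1. We may assume $0\le c\le1$.

*Step 1. Trees.* A rule for choosing labels, together with $i_0$, assigns to each signal word an action and a cost vector in $[0,1]^S$. Call such an assignment a *tree*, and let $\Theta$ be the closure of the set of these trees in the product topology. It is compact and closed under the shifts $\theta\mapsto\theta_w$.

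At a stopping time we may *graft* arbitrary trees of $\Theta$ onto a tree of $\Theta$. The result lies in $\Theta$ after a change of the cost vectors at the grafting points only, which costs at most 1. This is evident for trees given by labels, and passes to the closure by compactness.

Let $G_\beta(x)=\min_\theta E^x_\theta\sum_t\beta^tc_t$. It is continuous and concave, and $0\le g_\beta(x,i)-G_\beta(x)\le1$. Put
$$h_\beta=G_\beta-\min G_\beta,\qquad\gamma_\beta=(1-\beta)\min G_\beta,\qquad D_\beta(x,\theta,\tau)=E^x_\theta\sum_{t<\tau}\beta^t(c_t-\gamma_\beta).$$
Then $D_\beta(x,\theta,\infty)\ge h_\beta(x)\ge0$. Grafting gives, with $\beta^\infty=0$,
$$h_\beta(x)\le D_\beta(x,\theta,\tau)+E^x_\theta\big[\beta^\tau(h_\beta(x_\tau)+1)\big].\tag{3}$$

Suppose, for a contradiction, that $\max h_{\beta_n}\to\infty$. Then $\beta_n\to1$. Passing to a subsequence, we may assume the following.

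- The numbers $\gamma_{\beta_n}$ converge to some $\gamma$.
- All $h_{\beta_n}$ vanish at the same vertex $y^0$, and optimal trees $\theta^n$ for $y^0$ converge to some $\theta^0$.
- At the barycentre of each face of the simplex, $h_{\beta_n}$ is either bounded or tends to $\infty$.

Let $Z$ be the union of the closed faces of the bounded kind. By concavity, $x\ge\lambda x'$ implies $h_\beta(x)\ge\lambda h_\beta(x')$. Hence $h_{\beta_n}\le C_0-1$ on $Z$ for some $C_0$, and $h_{\beta_n}\to\infty$ off $Z$. For bounded $\tau$ write
$$e(x,\theta,\tau)=E^x_\theta\sum_{t<\tau}(c_t-\gamma).$$

*Step 2. An invariant set with bounded excess cost.* Let $w$ be possible for $(y^0,\theta^0)$. For large $n$, the trees $\theta^n$ and $\theta^0$ use the same actions along $w$. Therefore
$$0=D_{\beta_n}(y^0,\theta^n,\infty)\ge-|w|+\beta_n^{|w|}P^{y^0}_{\theta^0}(W_{|w|}=w)\,h_{\beta_n}(y^0_w),$$
and so $y^0_w\in Z$. Optimality of $\theta^n$ and grafting at $w$ give
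$$D_{\beta_n}(y^0_w,\theta^n_w,\tau)\le D_{\beta_n}(y^0_w,\theta^n_w,\infty)\le h_{\beta_n}(y^0_w)+1\le C_0.$$

Let $\mathcal G$ be the closure of the descendants of $(y^0,\theta^0)$. For $(y,\theta)\in\mathcal G$ and bounded $\tau$, it follows that $y\in Z$ and $e(y,\theta,\tau)\le C_0$.

If $y(s)>0$, the beliefs generated by $\theta$ from $\delta_s$ stay in $Z$. So (3) gives $e(\delta_s,\theta,\tau)\ge-C_0$. By linearity of $e$ in its first argument,
$$e(\delta_s,\theta,\tau)\le2C_0/y(s).\tag{4}$$

*Step 3. Entering $\mathcal G$.* We show that there are $\delta>0$ and $C_1$ with the following property. For each $x$ there are $\theta\in\Theta$ and a stopping time $\tau$ such that
$$\sup_te(x,\theta,\tau\wedge t)\le C_1,\qquad P(\tau=\infty)\ge\delta,\qquad P(\tau>t,\ x_t\notin O)\to0\tag{5}$$
for every neighbourhood $O$ of $Z$.

Choose $s_0$ with $x(s_0)\ge1/N$. Forgetting the cost vectors maps $\mathcal G$ onto a compact invariant set of pairs, and this set contains a regime. By (J), there are $(y,\theta')\in\mathcal G$, a word $u$ and a state $s\in s_0\cdot u$ such that $y(s)>0$ and $(y,\sigma,S\cdot u)$ is clear, where $\sigma$ is the policy of $\theta'$. These choices depend only on $s_0$. Apply Lemma 2 to the closure of the descendants of this triple, with $\kappa=2/y(s)$.

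Play the actions of $u$, and stop if a signal differs from the one in $u$. If none does, the belief $z$ is supported in $S\cdot u$. In that case graft $\theta'$ and stop at $\tau_\kappa$.

By Lemma 2(a), $P^s_\sigma(\tau_\kappa<\infty)\le1/2$. Hence $P(\tau=\infty)\ge Q(u)_{s_0s}/(2N)$.

Each step before $\nu$ contributes at most 1 to the excess cost. Conditioning at time $\nu$ and using (4), we obtain
$$e(x,\theta,\tau\wedge t)\le|u|+1+\sup_zE^z_\sigma(\nu\wedge\tau_\kappa)+2C_0/\eta.$$
This is finite by Lemma 2(a).

From time $\nu$ on, the state lies in the support of the current descendant of $y$, and that descendant lies in $Z$. So the expected mass which $x_t$ puts outside this support on $\{\tau>t\}$ tends to 0, again by Lemma 2(a). This proves (5).

*Step 4. The contradiction.* Put $\Phi_\beta=G_\beta-\gamma/(1-\beta)$. Abel summation in (5), and grafting at $\tau$, give
$$\max\Phi_\beta\le C_1+1+(1-\delta)(\max\Phi_\beta)^+.$$
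Thus $\Phi_\beta\le(C_1+1)/\delta$. Since $\max h_{\beta_n}\to\infty$, we get $\min\Phi_{\beta_n}\to-\infty$. Hence $\Phi_{\beta_n}\to-\infty$ on $Z$.

Now $\Phi_\beta(x)=\min_\theta(1-\beta)\sum_{k\ge0}\beta^ke(x,\theta,k+1)$. So for any $L$, the open set $O$ of beliefs $x$ with $e(x,\theta,k)<-L$ for some $\theta$ and $k$ contains $Z$.

Start from any $x$ and follow (5) up to a time $t$ with $P(\tau>t,\ x_t\in O)\ge\delta/2$. On this event, graft trees witnessing $x_t\in O$ and run them for the corresponding $k$ steps. Stop otherwise. The total excess is at most $C_1+1-L\delta/2$, which is less than $-2$ for large $L$.

By compactness, finitely many trees and bounded stopping times achieve $e<-2$ for all $x$. For large $n$ they achieve $D_{\beta_n}<-3/2$. Then (3) gives $\max h_{\beta_n}\le\max h_{\beta_n}-1/2$, which is absurd. Q.E.D.

**COROLLARY 1.** *Under (J), for every cost with finitely many labels, (1) has a bounded Borel solution and an optimal stationary I-policy exists.*

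PROOF. The $f_\beta$ are uniformly bounded and concave in $x$. Treating the relative interior of each face in turn, we extract a pointwise convergent sequence with $\beta\to1$, along which $(1-\beta)\inf g_\beta$ also converges. The limit is concave, hence Borel. Since $R$ and $M$ are finite, the discounted optimality equation passes to the limit, as in [11]. Q.E.D.

## 4. The necessity of Condition (J)

Fix a regime $\Gamma$ which cannot be joined from $s_0$. A *track* is a couple $(V,U)=(s_0\cdot u,\ S\cdot u)$. There are finitely many tracks, and their descendants are tracks.

A track is *spoiled* at $(y,\sigma)$ if either $(y,\sigma,U)$ carries a shadow, or $V_w\cap\operatorname{supp}y_w=\emptyset$ for every possible $w$. This property is closed and passes to descendants.

**LEMMA 3.** *For every $(y,\sigma)\in\Gamma$, every track is eventually spoiled, $P^y_\sigma$-almost surely.*

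PROOF. A *list* at a pair of $\Gamma$ is a tuple of spoiled tracks whose descendants remain distinct along every possible word. Let $\mathcal C$ be the set of pairs of $\Gamma$ equipped with lists of the largest length that occurs. It is compact and invariant, so it projects onto $\Gamma$.

Let $\mathcal D$ consist of the points of $\mathcal C$ equipped with a further track which does not merge with a listed track along any possible word. This set is also compact and invariant. By maximality of the length, the further track $(V,U)$ is never spoiled on $\mathcal D$. So $(y,\sigma,U)$ is clear at every point of $\mathcal D$, and at some descendant $V$ meets $\operatorname{supp}y$. Since $\Gamma$ cannot be joined from $s_0$, the set $\mathcal D$ is empty.

By compactness, there are $n$ and $\varepsilon>0$ such that, from any point of $\mathcal C$, any track merges with a listed one within $n$ steps with probability at least $\varepsilon$. So it merges almost surely, and listed tracks are spoiled. Q.E.D.

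We now construct a cost. Penalizing the states outside $\operatorname{supp}y$ is not enough, because the controller could hide in a state to which $y$ gives a very small positive probability. We therefore penalize all states of small probability, and refund the expected penalty in advance.

PROOF OF NECESSITY IN THEOREM 1. Take $\eta$ and $C$ from Lemma 2, applied to the closure considered in Lemma 1. For $p=(y,\sigma)\in\Gamma$ and $y(s)>0$ put $d(s,p)=E^s_\sigma\nu$. By Lemma 2(b),
$$\sum_sy(s)d(s,p)\le C_2:=C\sqrt N.$$

Let $p_t$ be the descendant of $p$ along $W_t$. For bounded $\tau$ we get $E^y_\sigma d(S_\tau,p_\tau)\le C_2$. Hence $E^s_\sigma d(S_\tau,p_\tau)\le L:=C_2/\eta$ if $y(s)\ge\eta$. Define the bounded function
$$\ell(s,p)=\begin{cases}1,&y(s)<\eta,\\-E^s_\sigma d(S_1,p_1),&y(s)\ge\eta.\end{cases}$$
Whenever $y(s)>0$, we have $\ell(s,p)=d(s,p)-E^s_\sigma d(S_1,p_1)$. Telescoping gives
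$$E^y_\sigma\sum_{t<\tau}\ell(S_t,p_t)\le C_2,\qquad E^s_\sigma\sum_{t<\tau}\ell(S_t,p_t)\ge-L\quad\text{if }y(s)\ge\eta.\tag{6}$$

The labels are the descendants of one pair of $\Gamma$, together with the elements of $A$, which we call *plain* labels. The action of a pair is the first action of its policy. Put $\ell=1$ for plain labels.

A time $t$ is a *break* unless $r_{t-1}$ is a pair, $m_t$ is possible for it, and $r_t$ is its descendant along $m_t$. We choose $i_0$ so that time 0 is a break. The cost is
$$c_t=\ell(S_t,r_t)+(L+1)\mathbf 1\{t\text{ is a break}\}.$$

A time $t$ is *exposed* if, at every time $j$ from the last break up to $t$ inclusive, the label is plain or its belief gives $S_j$ probability less than $\eta$. Put
$$b_t=\mathbf 1\{t\text{ is a break}\}+\mathbf 1\{t\text{ is exposed}\}.$$

The period from one break to the next begins with exposed times, where $\ell=1$. Condition on the whole past at its first unexposed time, if there is one. By (6), the rest of the period, truncated at any horizon $n$, contributes at least $-L$. Hence, under any choice of labels,
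$$E\sum_{t<n}c_t\ge E\sum_{t<n}b_t.\tag{7}$$

Suppose that $\{f_\beta\}$ is uniformly bounded. Start from the belief of a label and follow its descendants. By (6), the discounted cost is at most $C_2+L+1$. So $g_\beta$ is bounded above everywhere, independently of $\beta$. By (7) and Abel summation, for each $\beta$ there is a choice of labels for which $E\sum_t\beta^tb_t$, computed from the uniform belief, is bounded independently of $\beta$.

Let $\beta\to1$ along a sequence such that, at every signal word, the break indicator converges and the label converges in the compact disjoint union $\Gamma\cup A$. Define exposure for the limit by means of the limiting labels and break indicators. It is given by strict inequalities, so Fatou's lemma yields
$$E\sum_tb_t<\infty\tag{8}$$
for the limit, from the uniform belief.

In the limit, a pair is still followed by its descendant whenever the signal is possible and there is no break. Consequently, once the state is in the support of the label's belief, it remains so until the next break.

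By (8), from $S_0=s_0$ there is almost surely a last break, and an unexposed time at or after it. So there is a history, with action-signal word $u$ and current label $(y,\sigma)$, and there is a state $s\in(s_0\cdot u)\cap\operatorname{supp}y$, such that $P^s_\sigma(\mathcal E)>0$. Here $\mathcal E$ is the set of continuations of the signal sequence which are possible for $(y,\sigma)$ and contain no further break. On $\mathcal E$ the actions are those of $\sigma$.

Since $P^s_\sigma\ll P^y_\sigma$, Lemma 3 allows us to prolong the history, keeping these properties, until its track is spoiled. The set $s_0\cdot u$ meets $\operatorname{supp}y$, so $(y,\sigma,S\cdot u)$ must then carry a shadow $z$. We have
$$P^z_\sigma(\mathcal E)=P^y_\sigma(\mathcal E)>0.$$

Starting from the uniform belief, every state of $S\cdot u$ has positive probability after this history. So with positive probability there is no further break and the state stays outside the support of the label's belief forever. All those times are exposed, which contradicts (8). Q.E.D.

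REMARK. Exhaust these labels by finite sets containing $A$. The discounted values of the restricted problems decrease to $g_\beta$. So if (J) fails, no constant bounds $f_\beta$ for all costs with finitely many labels and values in $[0,1]$. Any condition on the system that gives such a bound therefore implies (J).

## 5. Continuous solutions

**THEOREM 2.** *For a finite system, the following are equivalent.*

(a) *For every cost with finitely many labels, $\{f_\beta\}$ is uniformly bounded and equicontinuous.*

(b) *For every such cost, (1) has a continuous solution.*

(c) *No pair has a shadow, and there are no states $s_0,s$ and policy which, started from $s$, surely avoids all states accessible from $s_0$.*

*For rational $Q$, condition (c) is decidable.*

PROOF. (c)⇒(a). All triples are clear, and every pair has a descendant which gives positive probability to a state accessible from $s_0$. So (J) holds. Take $0\le c\le1$ and let $0\le f_\beta\le\Lambda$. Apply Lemma 2 to the set of all triples.

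Let $x=(1-\varepsilon)y+\varepsilon z$. Follow a stationary $\beta$-optimal rule as if the initial condition were $(y,i)$, until $\tau=\tau_{1/\varepsilon}$. Let $D(v)$ be the resulting expectation of $\sum_{t<\tau}\beta^t(c_t-(1-\beta)\min g_\beta)$ from the belief $v$.

From any belief, any such stopped sum has expectation at least $-\Lambda$. For an optimal continuation, its expectation is at most the current value of $f_\beta$. The argument for (4), together with Lemma 2(a), therefore gives
$$D(z)\le C'\varepsilon^{-1/2}+2\Lambda/\eta,\qquad-\Lambda\le D(y)\le f_\beta(y,i),\qquad P^x(\tau<\infty)\le2\varepsilon.$$
Hence
$$f_\beta(x,i)\le D(x)+2\varepsilon\Lambda\le f_\beta(y,i)+C''\sqrt\varepsilon.$$

If $|x-x'|=2\varepsilon$ with $0<\varepsilon<1$, take $y=\min(x,x')/(1-\varepsilon)$. Concavity gives $f_\beta(x',i)\ge f_\beta(y,i)-\varepsilon\Lambda$. This proves equicontinuity.

(a)⇒(b) follows from the Ascoli–Arzelà theorem.

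(b)⇒(c). Suppose the second part of (c) fails. Take as cost the indicator of the states accessible from $s_0$. The optimal average cost is 1 from $s_0$ and 0 from $s$, so (1) has no bounded solution.

Now suppose $z$ is a shadow of $(y,\sigma)$. We first replace $\sigma$ by a finite-state policy. Give each possible word $w$ the *type* $(\sigma(w),\operatorname{supp}y_w,\operatorname{supp}z_w)$, and put $X_w=(yQ_\sigma(w),zQ_\sigma(w))$.

Finite unions of linear subspaces are closed under intersection, and satisfy the descending chain condition by Hilbert's basis theorem. So for each type $k$ that occurs, there is a smallest such union $Y_k$ containing all $X_w$ of type $k$. It lies in the hyperplane where the two blocks have equal coordinate sums. A *node* is a type $k=(a,F,G)$ together with a maximal subspace $H$ of $Y_k$.

Suppose $F\cdot(a,m)\ne\emptyset$. Consider the vectors mapped by $Q(a,m)$ into some $Y_{k'}$, where $k'$ has supports $F\cdot(a,m)$ and $G\cdot(a,m)$. They form a finite union of subspaces containing all $X_w$ of type $k$, and hence containing $H$. So $HQ(a,m)$ lies in the subspace of a single node with these supports. Choose that node as the *successor* under $m$.

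Keep only the nodes reachable from one of type $(\sigma(\emptyset),\operatorname{supp}y,\operatorname{supp}z)$ whose subspace contains $(y,z)$. Along successors, the images of $(y,z)$ have equal masses and the recorded disjoint supports. Thus each node $r$ defines a policy $\sigma^r$, and there is a belief $y^r$ with support $F(r)$ such that $(y^r,\sigma^r)$ has a shadow $z^r$.

Use the nodes and the elements of $A$ as labels. The cost is 0 if the label $r$ is the successor prescribed by $i$ and the state is in $F(r)$. Otherwise it is 1. Then $\gamma=0$.

Let $f$ be a continuous solution, normalized to have minimum 0, attained at $(x^*,i^*)$. By (1), $i^*$ prescribes a node $r$, and $\operatorname{supp}x^*\subset F(r)$. From $x=(1-\varepsilon)x^*+\varepsilon z^r$ and $i^*$, the minimizing rule has expected total cost at most $f(x,i^*)<\infty$.

The event that this rule follows the successors from $r$ forever must therefore have probability 0 under $z^r$. It then has probability 0 under $y^r$, and so under $x^*$. A cost of 1 is paid almost surely, and $f(x,i^*)\ge1$ for every $\varepsilon>0$. This contradicts continuity.

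*Decidability.* Let $Y_0(F,G)$ be empty if $F\cap G\neq\emptyset$. Otherwise let it be the space of $(y,z)$ which vanish off $F$ and $G$ respectively and have equal coordinate sums. Let $Y_{n+1}(F,G)$ consist of those $(y,z)\in Y_0(F,G)$ for which some $a$ satisfies
$$(yQ(a,m),zQ(a,m))\in Y_n\big(F\cdot(a,m),G\cdot(a,m)\big)\quad\text{for all }m.$$
These are decreasing, computable finite unions of rational subspaces, so the recursion stabilizes. A shadow exists exactly when, for some nonempty $F$ and $G$, the stable set contains a vector positive on $F$ and $G$. This is a linear programming question. The second part of (c) is decided by the analogous recursion on supports. Q.E.D.

Condition (c) holds whenever $q^s$ is positive, so it contains the case treated in [10]. Condition (J) is strictly weaker. By Lemma 1, it holds as soon as every state has an action resetting the system to that state, whatever the other actions do.

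**COROLLARY 2.** *Fix a measuring system $q^m$ in the model of [10]. An optimal stationary I-policy exists for every finite action set, every communicating law of motion and every ordinary cost if and only if the $N$ vectors $q^m(\cdot/s)$ are linearly independent.*

PROOF. After one transition, a belief and its shadow would give disjointly supported state laws with the same signal law. Linear independence excludes this, so (c) holds.

Conversely, dependence gives beliefs $y,z$ with disjoint supports and the same signal law. Put $F=\operatorname{supp}y$ and use three actions.

- *Hold* sends states of $F$ to $y$, and the other states to $z$.
- *Repair* sends states of $F$ to $y$, and the other states to $(y+z)/2$.
- *Mix* sends every state to the uniform law.

The system is communicating. The cost is 0 for holding in $F$, and 1 otherwise.

From the uniform belief, the posterior probability $p$ of $S\setminus F$ is always positive. Holding preserves it and repairing halves it. Repairing at the times $n^2$ and holding otherwise gives average cost 0.

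After a hold, the belief depends only on $p$ and the signal, and the signal has a fixed law. Let $q$ be the least positive probability in that law. Given a stationary I-policy, call $p$ *final* if the policy holds again after each signal of positive probability. If with positive probability the policy holds at a final $p$, its average cost is positive. Otherwise each hold is followed by another action with conditional probability at least $q$, and the average cost is at least $q/2$. Q.E.D.

## 6. Finite tests for Condition (J)

Call a regime *finite-state* if only finitely many policies occur in it.

**THEOREM 3.** *There is a system with five states in which every finite-state regime can be joined from every state, but (1) has no bounded solution for a certain ordinary cost.*

PROOF. The states are $G,B,G',B',H$ and the signals are $0,1,*$. Put $\mu=(\delta_G+\delta_B)/2$ and $\mu'=(\delta_{G'}+\delta_{B'})/2$. The actions are as follows.

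- *Run.* State $G$ emits $0,1,*$ with probabilities $2/5,2/5,1/5$. It stays in place, except that after $*$ the new state has law $\mu$. State $B$ emits $0,1$ with probabilities $1/5,4/5$ and stays. States $G',B'$ behave likewise, with $\mu'$. State $H$ emits like $B$ and, independently, stays or moves to $B$ with equal probabilities.
- *Repair.* States $G,B,H$ emit 1 with probability $2/3$, and 0 otherwise. State $G'$ emits 0 and $B'$ emits 1. The new state is drawn independently, from $\mu$ if the old one is $G$ or $B$, and from $\mu'$ otherwise.
- Three *resets* emit 0 and lead to $G'$, $B'$ and $H$ respectively.

Start from $\mu$ or $\mu'$, and let $k$ be the number of 1's minus the number of 0's since the last $*$ or repair. The odds of $B$, respectively $B'$, are $2^k$. Hence, for a policy without resets, $\mu'$ is a shadow of $\mu$ exactly when every repair occurs at $k=1$.

*Finite-state regimes.* If some belief of the regime gives positive probability to $G'$, $B'$ or $H$, the corresponding reset joins it, by Lemma 1. Otherwise the regime lives on $\{G,B\}$ and uses no resets.

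If it never repairs, it contains a pair with belief $\delta_B$, obtained as a limit along 1's, after a $*$ if necessary. Resetting to $H$ and running once gives the set $\{H,B\}$. This is clear, because $H$ moves to $B$ with positive probability.

Suppose it repairs, and has $n$ policies. Resetting to $H$, running and repairing reaches $G$ and $B$. So it suffices to show that no pair of the regime has a shadow. Otherwise, since every pair has a descendant which repairs, some $(\mu,\sigma)$ in the regime has the shadow $\mu'$.

There is then no repair along $0^{2n}1^l$ for $l\le n$. By repetition of policies there is none along $0^{2n}1^\infty$, and some $\sigma'=\sigma_{0^{2n}1^l}$ with $l<n$ recurs infinitely often. So $(\delta_B,\sigma')$ belongs to the regime. A shortest word leading from this pair to a repair consists of fewer than $n$ signals 0 and 1. But then $\sigma$ repairs at some $k<0$, a contradiction.

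*The cost.* Running costs 0 in $G$ and 6 in $B$. Repairing costs 30 in $G$ and $-25$ in $B$. Everything else costs 100. On the beliefs with odds $2^k$ on $\{G,B\}$ define
$$f(k)=\frac{-10k2^k}{1+2^k}\quad(k\le1),\qquad f(k)=\frac{30-25\cdot2^k}{1+2^k}\quad(k\ge1),$$
and put $f(\infty)=-25$ for $\delta_B$. Then $|f|\le25$.

Substitution shows that the *rule* "repair exactly when $k\ge1$" satisfies the equality in (1) with $\gamma=0$. The other of the two actions exceeds it by
$$\frac{30-25\cdot2^k+10k2^k}{1+2^k}\ \ (k\le0),\qquad\frac43\ \ (k=1),\qquad\frac{6\cdot2^k-6}{1+2^k}\ \ (k\ge2),$$
and by 6 at $k=\infty$. Each of these is at least 1.

Start from $H$, and condition on the signals and also on the past and present indicators of $S_t\in\{G,B\}$. Use $f$ as a potential when $S_t\in\{G,B\}$, and 0 otherwise. Call a time a *violation* unless the state is in $\{G,B\}$ and the action obeys the rule for this conditional law. Summing the one-step inequalities shows that the expected cost of $n$ steps is at least the expected number of violations, minus 25.

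Suppose (1) had a bounded solution. Then $\gamma=0$, and some policy from $H$ has bounded expected total costs. So it has finitely many violations almost surely. The rule repairs infinitely often. Hence there is a history ending in a repair after which, given the state law $\mu$, the policy follows the rule forever with positive probability.

By induction on the history, whenever $G$ or $B$ is possible, either $H$ or both $G'$ and $B'$ are possible. So $\mu'$ has positive weight after this history. It is a shadow of $\mu$ under the rule. With positive probability the state therefore stays in $\{G',B'\}$ forever, a contradiction. Q.E.D.

**THEOREM 4.** *No algorithm decides (J) for systems with rational data.*

PROOF. It is undecidable whether a rational probabilistic automaton accepts some word with probability exactly $1/2$. This is a theorem of Bertoni; see [6].

Add two states $p,g$ to such an automaton, whose initial state is $\iota$. The actions are its letters, a *test*, and a reset to each state other than $p$. A letter moves the automaton, fixes $p$, and sends $g$ to $p$ or $g$ with equal probabilities. The test fixes $p$ and sends every other state to $\iota$.

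Signals are independent fair bits, with one exception. A test in an automaton state emits 1 with probability $2/3$ if that state is accepting, and with probability $1/3$ if not.

Suppose a word $v$ is accepted with probability $1/2$. Repeating "$v$, test" from $\delta_p$ gives a regime. Every set $S\cdot u$ contains a state other than $p$. So its descendant after the next test contains $\iota$, and $\delta_\iota$ is then a shadow. Thus (J) fails.

Suppose there is no such word. A regime in which some belief gives positive probability to a state other than $p$ is joined by a reset, by Lemma 1. In any other regime all beliefs are $\delta_p$, and a reset to $g$ followed by a letter gives the set $\{g,p\}$.

If this regime never tests, the set is clear, because $g$ moves to $p$ with positive probability. If it tests, every pair has a descendant which tests. A shadow would become $\delta_\iota$ after a test, and the letters before the following test would form a word accepted with probability $1/2$. So there is no shadow, and the set is again clear. Thus (J) holds. Q.E.D.
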